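\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathrm{RmbC}}
\newcommand{\BI}{\mathsf{BI}}
\newcommand{\ax}[1]{\ensuremath{(\mathrm{#1})}}
\newcommand{\co}{{\circ}}
\newcommand{\cm}{{\sim}}

\title{Self-extensional logics of formal inconsistency:\\
A short proof of decidability for RmbC\\ and several of its extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paraconsistent logic $\R$ is the least extension of $\mathrm{mbC}$
with the replacement property. Coniglio and Mallea proved that $\R$ and
four families of its axiomatic extensions have the finite model property
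and are decidable, and that validity in $\R$ is in \textsf{coNEXPTIME}.

We give a shorter proof, which passes to a Boolean quotient of a
countermodel instead of a Boolean subalgebra. For $\R$ it takes one
paragraph and has no case distinction. The countermodel obtained has at
most as many atoms as the formula has subformulas. For the extensions,
one inequality replaces the separate case analyses for the nested axioms.
As by-products, validity is \textsf{coNP}-complete for $\R$, for three of
the four families, and for $\R$ with the single additional axiom
$\alpha\to\neg\neg\alpha$, whose decidability they left open.
\end{abstract}

\section{Introduction}

A paraconsistent logic allows one to reason from contradictory premises
without deriving everything. The Logics of Formal Inconsistency
(LFIs)~\cite{CCM,CC} do so with a connective $\co$ that marks the formulas
whose contradictions are explosive. Carnielli, Coniglio and
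Fuenmayor~\cite{CCF} added replacement to the basic LFI. The resulting
logic $\R$ is complete for a variety of expanded Boolean algebras, called
BALFIs.

Coniglio and Mallea~\cite{CM} studied the extensions $\R(Ax)$ by sets $Ax$
drawn from fourteen principal axioms, recalled in
Section~\ref{sec:prelim}. The purpose of this paper is a short proof of
the following strengthening of their decidability theorem.

\begin{theorem}\label{thm:main}
Let $Ax$ be a possibly empty set of principal axioms satisfying one of
these conditions:
\begin{enumerate}
\item[(i)] $Ax$ contains one of the six explosive pairs of
Section~\ref{sec:pairs};
\item[(ii)] $Ax\subseteq\{\ax{ciw},\ax{d1},\ax{d2},\ax{ci},\ax{i1},
\ax{cl},\ax{cf},\ax{a_\circ},\ax{a_\neg}\}$;
\item[(iii)] $Ax\subseteq\{\ax{cf},\ax{ca_\wedge},\ax{ca_\vee},
\ax{ca_\to}\}$;
\item[(iv)] $Ax\subseteq\{\ax{cf},\ax{i2}\}$.
\end{enumerate}
Then $\R(Ax)$ has the finite model property for BALFI semantics and is
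decidable. In cases (i), (ii) and (iv), and in particular for $\R$, its
set of theorems is \textsf{coNP}-complete.
\end{theorem}

The first assertion is proved in~\cite[Sections~4--5]{CM}. The second is
proved there in case~(i), while for $\R$ a gap is left between
\textsf{coNP} and \textsf{coNEXPTIME}. We simplify the argument in three
places.

First, \cite{CM} builds the finite model on a Boolean subalgebra of a
countermodel. A subalgebra need not be closed under $\neg$ and $\co$, so
these operators are redefined and verified by cases. We use a Boolean
quotient. Every value of an operator then has an image in the finite
model, and it suffices to compute on representatives.

Second, the transfer to the extensions takes four lemmas and three
theorems in~\cite{CM}, with a case analysis for each axiom. We observe
that the seven nested axioms involved have the same polarity: they
survive when the outer $\neg$ is decreased or the outer $\co$ is
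increased. One inequality then handles them on the part of the model
copied from the countermodel, and they are immediate on the rest.

Third, the quotient is small, except in case~(iii). The countermodel,
written as a table, is itself a certificate of polynomial size.

Several ingredients come from earlier work. The default values in
Section~\ref{sec:transfer}, the identities~\eqref{eq:top}, and the
computations behind Proposition~\ref{prop:collapse} are from~\cite{CM}.
Lemma~\ref{lem:sep} is a Boolean form of Bondy's theorem~\cite{Bondy}.
Keeping only enough points to distinguish the values of subformulas is the
idea behind Vardi's \textsf{NP} bound for the modal logic
$\mathbf E$~\cite{Vardi}. Computing on chosen representatives goes back to
Lewis's finite model theorem for logics without nested
axioms~\cite{Lewis}. Since $\R$ has no nested axioms and is definable in
bimodal $\mathbf E$~\cite{CCF}, those works suggest other routes to the
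case $Ax=\emptyset$. We invoke none of these results. Besides elementary
Boolean algebra, we use only algebraic completeness and, for the lower
bound, Cook's theorem.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:pairs}
treats the explosive pairs. Section~\ref{sec:fmp} deals with $\R$,
Section~\ref{sec:transfer} with its extensions, and
Section~\ref{sec:complexity} with complexity. Two subsections are not
needed for Theorem~\ref{thm:main}: Section~\ref{sec:witness} removes the
computer search from the classification of pairs in~\cite{CM}, and
Section~\ref{sec:ce} settles the case $Ax=\{\ax{ce}\}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The logic RmbC and its algebras}

Formulas are built from variables with $\wedge,\vee,\to,\neg,\co$. The
logic $\R$ extends positive classical logic, with modus ponens, by the
schemas $\alpha\vee\neg\alpha$ and
$\co\alpha\to(\alpha\to(\neg\alpha\to\beta))$. It has two further rules:
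from a theorem $\alpha\leftrightarrow\beta$, infer
$\neg\alpha\leftrightarrow\neg\beta$ and
$\co\alpha\leftrightarrow\co\beta$.

\begin{definition}[\cite{CCF}]
A \emph{BALFI} is a Boolean algebra with two unary operations $\neg,\co$
such that, for all $x$,
\begin{equation}\label{eq:balfi}
x\vee\neg x=1,\qquad x\wedge\neg x\wedge\co x=0.
\end{equation}
\end{definition}

We write $\cm x$ for the Boolean complement, so the first equation says
that $\cm x\le\neg x$. A \emph{Boolean} homomorphism or subalgebra need
not respect $\neg$ and $\co$.

\subsection{The principal axioms}

We give the axioms in algebraic form. To recover the schemas, read
$\sigma\le\tau$ as $\sigma\to\tau$, and $1\le\tau$ as $\tau$. A term is
\emph{flat} if it is a Boolean combination of $x$, $\neg x$ and $\co x$.
Ten of the axioms fall into three groups.
\begin{itemize}
\item[(F)] Inequalities between flat terms:
\[
\ax{ciw}\ \ 1\le\co x\vee(x\wedge\neg x),\qquad
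\ax{d1}\ \ 1\le\co x\vee x,\qquad
\ax{d2}\ \ 1\le\co x\vee\neg x.
\]
\item[(N)] Inequalities $\neg\sigma\le\tau$:
\begin{gather*}
\ax{ci}\ \ \neg\co x\le x\wedge\neg x,\qquad
\ax{i1}\ \ \neg\co x\le x,\qquad
\ax{i2}\ \ \neg\co x\le\neg x,\\
\ax{cl}\ \ \neg(x\wedge\neg x)\le\co x,\qquad
\ax{cf}\ \ \neg\neg x\le x.
\end{gather*}
\item[(C)] Inequalities $\tau\le\co\sigma$:
\[
\ax{a_\circ}\ \ 1\le\co\co x,\qquad \ax{a_\neg}\ \ \co x\le\co\neg x.
\]
\end{itemize}
In (N) and (C), $\tau$ is flat and $\sigma$ is one of $\neg x$, $\co x$,
$x\wedge\neg x$. The other four axioms are
\[
\ax{ca_\#}\ \ \co x\wedge\co y\le\co(x\mathbin{\#}y)
\quad(\#\in\{\wedge,\vee,\to\}),
\qquad \ax{ce}\ \ x\le\neg\neg x.
\]
Let $\BI(Ax)$ be the class of BALFIs satisfying $Ax$. A BALFI
\emph{refutes} $\varphi$ if $v(\varphi)\ne1$ for some valuation $v$, that
is, some homomorphism from the formula algebra into it. The \emph{finite
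model property} says that every non-theorem of $\R(Ax)$ is refuted by a
finite member of $\BI(Ax)$.

\begin{theorem}[Completeness \cite{CCF}]\label{thm:complete}
A formula is a theorem of $\R(Ax)$ if and only if no member of $\BI(Ax)$
refutes it.
\end{theorem}

The argument of~\cite[Section~2]{CCF} applies to every $Ax$. The rules
preserve validity. Conversely, provable equivalence is a congruence, the
quotient of the formula algebra lies in $\BI(Ax)$, and its top element is
the set of theorems.

\subsection{Separating a finite set}

\begin{lemma}\label{lem:sep}
Let $U$ be a finite nonempty subset of a Boolean algebra $B$. There is a
Boolean homomorphism $h$, injective on $U$, from $B$ onto a finite Boolean
algebra $A$ with fewer than $|U|$ atoms.
\end{lemma}

\begin{proof}
Start with one element of $U$ and the trivial map $B\to\{0,1\}^0$, and add
the other elements one at a time. A new element has the same image as at
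most one earlier element. If this happens, append as a new coordinate a
homomorphism $B\to\{0,1\}$ separating the two, which exists by the
ultrafilter theorem. We end with $h:B\to\{0,1\}^m$, where $m<|U|$. Take
$A=h[B]$.
\end{proof}

\section{Pairs of axioms and the limits of paraconsistency}
\label{sec:pairs}

\subsection{The explosive pairs}

The six \emph{explosive pairs} are $\{\ax{cl},\ax{ca_\vee}\}$ and the
pairs consisting of \ax{ca_\to} and one of \ax{d1}, \ax{ciw}, \ax{ci},
\ax{i1}, \ax{cl}. Let $K$ be the class of BALFIs in which $\neg x=\cm x$
and $\co x=1$ for all $x$. Its members satisfy all fourteen axioms.

\begin{proposition}[\cite{CM}]\label{prop:collapse}
If $Ax$ contains an explosive pair, then $\BI(Ax)=K$, and the two-element
member of $K$ refutes every non-theorem of $\R(Ax)$.
\end{proposition}

\begin{proof}
For the equality it suffices, by~\eqref{eq:balfi}, to derive $\co x=1$.
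Each of the five partners of \ax{ca_\to} gives $\cm x\le\co x$. This is
clear for \ax{d1} and \ax{ciw}. For \ax{ci} and \ax{i1}, use
$\cm\co x\le\neg\co x\le x$. For \ax{cl}, put $t=x\wedge\neg x$ and use
\begin{equation}\label{eq:cl}
\cm x\le\cm t\le\neg t\le\co x\le\cm t.
\end{equation}
Now \ax{ca_\to} gives $\co x=\co(\cm x\to0)\ge\co\cm x\wedge\co0\ge x$,
so $\co x=1$.

For the remaining pair, \eqref{eq:cl} shows that $\neg t=\cm t$ and that
$\co x=\cm(x\wedge\neg x)$ is an identity. Hence $\co t=1$. Applying
\ax{ca_\vee} to $x=t\vee(x\wedge\cm t)$ gives
$\co x\ge\co(x\wedge\cm t)\ge\cm(x\wedge\cm t)\ge t$, so
$\co x\ge t\vee\cm t=1$.

Finally, Boolean homomorphisms between members of $K$ preserve $\neg$ and
$\co$, and any value other than $1$ is sent to $0$ by some homomorphism
into $\{0,1\}$.
\end{proof}

\subsection{The remaining pairs}\label{sec:witness}

A BALFI is \emph{paraconsistent} if $x\wedge\neg x\ne0$ for some $x$. The
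existence part of the next result is obtained in~\cite{CM} by computer
search. Five algebras are enough.

\begin{proposition}[\cite{CM}]
A pair of principal axioms has a finite paraconsistent model if and only
if it is neither an explosive pair nor $\{\ax{ce},\ax{cf}\}$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:collapse} excludes the explosive pairs. Under
\ax{ce} and \ax{cf}, the map $\pi(x)=\neg\cm x$ is a permutation with
$x\le\pi(x)$. In a finite algebra its orbits are cycles, so $\pi$ is the
identity and $\neg=\cm$.

For the converse, let $P$ consist of the three axioms \ax{ca_\#}, and let
$Q$ consist of (F), \ax{ci}, \ax{i1}, \ax{i2} and \ax{a_\circ}. In the
following paraconsistent BALFIs, a word denotes the join of its atoms,
and $\neg x=\cm x$ except at the listed \emph{exceptional} elements.
\[
\begin{array}{c|l|l|l|l}
&\text{atoms}&\text{exceptions}&\co x&\text{axioms}\\\hline
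\mathbf M_1&1&\neg1=1&0&P,\mathrm{d2,i2,a_\neg,ce}\\
\mathbf M_2&a,b&\neg a=\neg b=1&1\text{ on }\{0,1\},\text{ else }0
 &P,\mathrm{d2,i2,a_\neg,a_\circ,cf}\\
\mathbf M_3&a,b&\neg a=1&\cm(x\wedge\neg x)
 &Q,\mathrm{ca_\wedge,ca_\vee}\\
\mathbf M_4&a,b,c&\neg(ab)=bc,\ \neg(bc)=ab&\cm(x\wedge\neg x)
 &Q,\mathrm{cl,ce,ca_\wedge}\\
\mathbf M_5&a,b,c,d&\neg(ab)=bcd,\ \neg(cd)=abc&\cm(x\wedge\neg x)
 &Q,\mathrm{cl,cf,a_\neg}
\end{array}
\]
Every remaining pair occurs within one row, so we only have to justify the
last column. The first row is immediate. In $\mathbf M_2$, both operators
take values in the subalgebra $\{0,1\}\in K$, and $\neg x=1$, $\co x=0$
outside it. This gives the second row.

In the last three rows, (F) holds by definition. No value of $\co$ is
exceptional, which gives the rest of $Q$. In $\mathbf M_4$ and
$\mathbf M_5$ no element $x\wedge\neg x$ is exceptional, which gives
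\ax{cl}. The listed axioms \ax{ca_\#} hold because an exceptional
$x\mathbin{\#}y$ must equal $x$ or $y$. In $\mathbf M_4$, either
$\neg\neg x=x$ or $\neg\neg x=\neg\cm x\ge x$. In $\mathbf M_5$ no value
of $\neg$ is exceptional, so $\co\neg x=1$ and
$\neg\neg x=\cm\neg x\le x$.
\end{proof}

The algebras $\mathbf M_2$ and $\mathbf M_3$ are $\mathbf B_4$ and
$\mathbf B_2$ of~\cite{CM}. For $\mathbf M_5$, compare the model of
$\mathrm{RCi}$ in~\cite{CCF}. The exchange used in $\mathbf M_4$ is a
finite analogue of the one in the infinite paraconsistent model of \ax{ce}
and \ax{cf} from~\cite{CFT}.

\section{Finite Model Property and Decidability of RmbC}\label{sec:fmp}

From now on, $\varphi$ is a formula with $k$ subformulas. If it is not a
theorem of $\R(Ax)$, Theorem~\ref{thm:complete} provides
$\mathbf B\in\BI(Ax)$ and a valuation $v$ on $\mathbf B$ with
$v(\varphi)\ne1$. We then put
\[
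S=\{v(\psi):\psi\text{ is a subformula of }\varphi\}\cup\{1\},
\qquad\text{so that } |S|\le k+1.
\]

\begin{theorem}\label{thm:fmp}
If $\nvdash_{\R}\varphi$, then a finite BALFI with at most $k$ atoms
refutes $\varphi$.
\end{theorem}

\begin{proof}
Take $h:B\to A$ from Lemma~\ref{lem:sep}, with $U=S$. Choose a preimage
$\hat x\in B$ of each $x\in A$, taking it in $S$ whenever possible, and
define
\[
\neg_Ax=h(\neg_B\hat x),\qquad \co_Ax=h(\co_B\hat x).
\]
Applying $h$ to the equations~\eqref{eq:balfi} at $\hat x$ gives them at
$x$, so $\mathbf A$ is a BALFI. Since $h$ is injective on $S$, each
$t\in S$ is the chosen preimage of $h(t)$. Thus, for $t\in S$,
\begin{equation}\label{eq:copy}
\neg_Ah(t)=h(\neg_Bt),\qquad \co_Ah(t)=h(\co_Bt).
\end{equation}
Let $w$ be the valuation with $w(p)=h(v(p))$ on variables. By
\eqref{eq:copy} and induction, $w(\psi)=h(v(\psi))$ for all subformulas
$\psi$ of $\varphi$. Hence $w(\varphi)=h(v(\varphi))\ne h(1)=1$.
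\end{proof}

\begin{corollary}
Theoremhood in $\R$ is decidable.
\end{corollary}

\begin{proof}
Test $\varphi$ in the finitely many BALFIs on $\{0,1\}^m$ with $m\le k$.
\end{proof}

\section{Transfer to the Consistency Extensions}\label{sec:transfer}

The last step of the proof of Theorem~\ref{thm:fmp} uses only that $h$ is
injective on $S$ and satisfies~\eqref{eq:copy} there. We may therefore
choose the other values of the operators to suit the axioms.

\subsection{Transfer for the families (ii)--(iv)}

\begin{theorem}\label{thm:transfer}
Let $Ax$ satisfy (ii), (iii) or (iv). If $\nvdash_{\R(Ax)}\varphi$, then a
finite member of $\BI(Ax)$ refutes $\varphi$. It can be chosen with fewer
than $8(k+1)$ atoms in cases (ii) and (iv), and fewer than $4\cdot2^{2^k}$
atoms in case (iii).
\end{theorem}

\begin{proof}
Fix a case that applies. Let $T$ be the closure of $S$ under $\cm$ or, in
case~(iii), under all Boolean operations. Then $|T|\le2(k+1)$ or
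$|T|\le2^{2^k}$, respectively. Take $h:B\to A$ from Lemma~\ref{lem:sep},
with
\[
U=\{t,\ \neg_Bt,\ \co_Bt,\ t\wedge\neg_Bt\ :\ t\in T\}.
\]
On $D=h[T]$, define the operators by~\eqref{eq:copy} for $t\in T$. For
$x\notin D$, put
\begin{equation}\label{eq:default}
\neg_Ax=\cm x,\qquad
\co_Ax=1,\ 0,\ x\quad\text{in cases (ii), (iii), (iv), respectively.}
\end{equation}
Then $\mathbf A$ has the required size, and $w(\varphi)\ne1$ as before.
The following two facts show that $\mathbf A\in\BI(Ax)$.

\medskip\noindent
\textbf{Fact 1:} The equations~\eqref{eq:balfi} and the axioms in $Ax$
hold for arguments in $D$.

\smallskip\noindent
\emph{Proof of Fact 1:} Let $t\in T$. By~\eqref{eq:copy},
$\tau(h(t))=h(\tau(t))$ for every flat $\tau$. This
transfers~\eqref{eq:balfi} and the axioms of type (F) from $\mathbf B$.
The axioms \ax{ca_\#} transfer in the same way, since in case~(iii) $T$ is
closed under $\#$.

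If $u\in U\setminus T$, then $h(u)\notin D$ by injectivity. At such a
point $\neg_A$ takes the least value allowed by~\eqref{eq:balfi} and, in
case~(ii), $\co_A$ takes the value $1$. Therefore, for all $u\in U$,
\[
\neg_Ah(u)\le h(\neg_Bu)
\qquad\text{and, in case (ii),}\qquad
\co_Ah(u)\ge h(\co_Bu).
\]
For an axiom $\neg\sigma\le\tau$ of type (N) in $Ax$ we have
$\sigma(t)\in U$, and so
\[
\neg_A\sigma(h(t))=\neg_Ah(\sigma(t))\le h(\neg_B\sigma(t))
\le h(\tau(t))=\tau(h(t)).
\]
Axioms of type (C) occur only in case~(ii). For them the same line applies
with $\co$ and $\ge$ in place of $\neg$ and $\le$.

\medskip\noindent
\textbf{Fact 2:} They also hold when some argument $x$ lies outside $D$.

\smallskip\noindent
\emph{Proof of Fact 2:} As $D$ is closed under $\cm$, we have
$\neg x=\cm x\notin D$. This gives~\eqref{eq:balfi} and \ax{cf}. In
case~(iii), the left side of \ax{ca_\#} is $0$. In case~(iv), \ax{i2}
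reads $\neg x\le\neg x$. In case~(ii), $\co x=\co\neg x=1$, so all the
other axioms hold provided that
\begin{equation}\label{eq:top}
\neg1=0\ \text{ if \ax{ci} or \ax{i1} is in }Ax,\qquad
\co1=1\ \text{ if \ax{a_\circ} is in }Ax.
\end{equation}
Since $1\in T$, it is enough to check this in $\mathbf B$. There, \ax{ci}
or \ax{i1} gives $\neg\co0=0$, whence $\co0=1$ by~\eqref{eq:balfi} and
$\neg1=0$. Likewise, \ax{a_\circ} gives
$\co1=\co(\co\co0)=\co\co(\co0)=1$.
\end{proof}

\subsection{The case of (ce)}\label{sec:ce}

The axiom \ax{ce} has the opposite polarity, and the decidability of
$\R(\mathrm{ce})$ is left open in~\cite{CM}. The obstacle noted there is
that a sequence $t,\neg t,\neg\neg t,\ldots$ may leave every finite set.
We turn it back at the point where it leaves.

\begin{theorem}\label{thm:ce}
If $\nvdash_{\R(\mathrm{ce})}\varphi$, then a finite member of
$\BI(\mathrm{ce})$ with fewer than $6(k+1)$ atoms refutes $\varphi$.
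\end{theorem}

\begin{proof}
Start with $T=S$, and let $E=\{t\in T:\neg_Bt\notin T\}$. As long as two
distinct elements of $E$ have the same negation, add that negation to $T$
and update $E$. Each step raises $|T|$ by one and lowers $|E|$. We thus
end with $\neg_B$ injective on $E$ and $|T|+|E|\le2(k+1)$.

Apply Lemma~\ref{lem:sep} to $U=T\cup\neg_B[T]\cup\co_B[T]$, and define
the operators on $h[T]$ by~\eqref{eq:copy}. For $t\in E$, put
$\neg_Ah(\neg_Bt)=h(t)$. This is well defined because $h$ is injective on
$U$ and $\neg_B$ maps $E$ injectively outside $T$. Wherever a value is
still missing, put $\neg_Ax=\cm x$ and $\co_Ax=0$. The
equations~\eqref{eq:balfi} hold, since $\neg_Bt\vee t=1$, and
$w(\varphi)\ne1$ as before.

At $h(t)$ with $t\in T\setminus E$, the axiom \ax{ce} is inherited from
$\mathbf B$. For $t\in E$, the operator $\neg_A$ exchanges $h(t)$ and
$h(\neg_Bt)$, so \ax{ce} holds at both. At any other $x$ we have
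$\neg\neg x=\neg\cm x\ge x$, by~\eqref{eq:balfi}.
\end{proof}

\subsection{Decidability of the extensions}

\begin{corollary}\label{cor:dec}
If $Ax$ satisfies one of (i)--(iv), or $Ax=\{\ax{ce}\}$, then $\R(Ax)$ has
the finite model property and is decidable.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:collapse} and Theorems~\ref{thm:transfer}
and~\ref{thm:ce} give a computable bound on the size of a countermodel.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

\begin{theorem}\label{thm:conp}
For every set $Ax$ of principal axioms, theoremhood in $\R(Ax)$ is
\textsf{coNP}-hard. It is \textsf{coNP}-complete if $Ax$ satisfies (i),
(ii) or (iv), or if $Ax=\{\ax{ce}\}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Every Boolean algebra expands to a member of
$K\subseteq\BI(Ax)$. Hence a formula without $\neg$ and $\co$ is a theorem
exactly when it is a tautology. Given a classical formula $\chi$ and a
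fresh variable $q$, obtain $\chi'$ by rewriting each negation of a
subformula $\psi$ as $\psi\to q$. Then $\chi$ is a tautology if and only
if $\chi'\vee q$ is one. Classical validity is
\textsf{coNP}-hard~\cite{Cook}, so theoremhood is too.

\emph{Upper bound.} In case~(i), guess a two-valued refutation, using
Proposition~\ref{prop:collapse}. In cases~(ii) and~(iv), guess
\begin{itemize}
\item a number $m<8(k+1)$ and values in $\{0,1\}^m$ for the variables of
$\varphi$;
\item a set $D\subseteq\{0,1\}^m$, closed under complement, with
$|D|\le2(k+1)$;
\item the values of $\neg$ and $\co$ on $D$.
\end{itemize}
These are $O(k^2)$ bits. Extend the operators by~\eqref{eq:default}. Check
in polynomial time that \eqref{eq:balfi} and $Ax$ hold on $D$, that
\eqref{eq:top} holds, and that $\varphi$ does not take the value~$1$. By
the proof of Theorem~\ref{thm:transfer}, every non-theorem has an accepted
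guess. Conversely, the argument for Fact~2 uses only \eqref{eq:default},
\eqref{eq:top} and the closure of $D$ under complement. Every accepted
guess therefore describes a countermodel in $\BI(Ax)$.

For \ax{ce}, use the defaults $\neg x=\cm x$ and $\co x=0$, and drop the
closure condition on $D$. The proof of Theorem~\ref{thm:ce} supplies an
accepted guess, with $D=h[T\cup\neg_B[E]]$. In any accepted guess
\eqref{eq:balfi} holds everywhere, so $\neg\neg x=\neg\cm x\ge x$
outside~$D$.
\end{proof}

Corollary~\ref{cor:dec} and Theorem~\ref{thm:conp} prove
Theorem~\ref{thm:main}.

\section{Concluding Remarks}

A countermodel for $\R$ can be moved to any Boolean quotient that keeps
apart the values of the subformulas and $1$. Together with the polarity of
the nested axioms, this yields the finite model and decidability theorems
of~\cite{CM}, and the exact complexity of $\R$. With
Theorem~\ref{thm:ce}, each of the fourteen principal axioms, taken alone,
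gives a decidable extension.

We have not determined the exact complexity in case~(iii) when an axiom
\ax{ca_\#} is present. Nor do we treat arbitrary combinations of axioms
from different families. In particular, the decidability of the logic
$\mathrm{RC}_1^{\mathrm{i2}}$ introduced in~\cite{CM} is not settled here.

\begin{thebibliography}{9}

\bibitem{Bondy} J.~A. Bondy. Induced subsets.
\emph{Journal of Combinatorial Theory, Series B} 12 (1972), 201--202.

\bibitem{CC} W.~Carnielli and M.~E. Coniglio.
\emph{Paraconsistent Logic: Consistency, Contradiction and Negation}.
Springer, 2016.

\bibitem{CCF} W.~Carnielli, M.~E. Coniglio and D.~Fuenmayor.
Logics of Formal Inconsistency enriched with replacement: an algebraic and
modal account. \emph{The Review of Symbolic Logic} 15 (2022), 771--806.
arXiv:2003.09522.

\bibitem{CCM} W.~Carnielli, M.~E. Coniglio and J.~Marcos.
Logics of Formal Inconsistency. In \emph{Handbook of Philosophical Logic},
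2nd ed., vol.~14, Springer, 2007, 1--93.

\bibitem{CFT} M.~E. Coniglio, M.~Figallo and R.~R. Testa.
A logic for paraconsistent belief revision based on epistemic
entrenchment. arXiv:2412.06117.

\bibitem{CM} M.~E. Coniglio and H.~F. Mallea.
Self-extensional logics of formal inconsistency: Decidability and limits
for paraconsistency. arXiv:2608.28443, 2026.

\bibitem{Cook} S.~A. Cook. The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC 1971}, 151--158.

\bibitem{Lewis} D.~Lewis. Intensional logics without iterative axioms.
\emph{Journal of Philosophical Logic} 3 (1974), 457--466.

\bibitem{Vardi} M.~Y. Vardi. On the complexity of epistemic reasoning.
In \emph{Proceedings of LICS 1989}, 243--252.

\end{thebibliography}
\end{document}
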